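# Pausing SaVeR: A Short Proof of a Corrected MSE Bound for Safe Policy Evaluation in Tree MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the main guarantee of Mukherjee, Hanna and Nowak (2024), their Theorem 2. It bounds the mean squared error (MSE) of the safe data collection algorithm SaVeR and the number of times SaVeR falls back to a baseline policy. We first show that the theorem is false as published, so no proof at its printed strength exists. On a three-state tree that meets its hypotheses both conclusions fail, and the MSE after $n$ samples is $\Omega(1/\sqrt{n\log n})$ rather than $O(1/n)$. No other safe algorithm attains the printed MSE bound on all instances. We then repair SaVeR by pausing its statistics during fallback episodes, and give a short, self-contained analysis for stochastic tree MDPs. The analysis identifies the exact leading terms of the MSE and of the fallback count. It yields regret $O(\sqrt{\log n}/n^{3/2})$ against the actual MSE of the corresponding safe oracle. For large budgets it also recovers both printed inequalities with a corrected hardness parameter.

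## 1 Introduction

A new policy is usually evaluated before it is deployed, and the accuracy of that evaluation depends on how the data were collected. Sampling noisy actions more often reduces the error (Carpentier and Munos, 2011; Mukherjee et al., 2022). However, those actions may be costly, and the learner may have to stay close to the performance of a trusted baseline at all times (Wu et al., 2016).

Mukherjee, Hanna and Nowak (2024), hereafter MHN, combine the two requirements. Their algorithm SaVeR tracks variance-minimizing action proportions while an estimated safety budget is nonnegative, and runs the baseline otherwise. Their Theorem 2 bounds its MSE and fallback count, and their Corollary 1 deduces regret $\widetilde O(n^{-3/2})$. The proof has ten steps, which are then repeated for the oracle. We ask two questions:

> *1) Does this guarantee hold as stated?*
>
> *2) If not, is there a short argument that gives the intended $\widetilde O(n^{-3/2})$ regret for a repaired algorithm?*

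The answers are no and yes. We make three contributions.

**(1)** We disprove both inequalities of MHN's Theorem 2 (Proposition 1). We also show that its MSE bound must change for every safe algorithm (Proposition 2).

**(2)** We prove a corrected, two-sided theorem (Theorem 1). The proof uses one tracking inequality twice. It covers the algorithm and the oracle together. It needs no tractability condition, no gaps, no split into safe and unsafe actions, and no property of the exploration policy.

**(3)** We deduce the intended regret rate (Corollary 1) and the printed inequalities with a corrected parameter (Corollary 2).

Our positive results are not the published statement. They concern the repaired algorithm, and their budget threshold and remainder constant differ from the printed ones and can be much larger. We do not address MHN's regret lower bound. Appendix A.1 credits the ideas that we borrow.

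## 2 Preliminaries

We consider a tree MDP with $S$ states, $A$ actions per state, $L$ levels, root $s_1$, known transitions $P$ and discount $\gamma\in[0,1]$. Every non-root state is reached with positive probability from exactly one state-action pair, which lies on the previous level. The learner runs $K$ episodes of $L$ steps, so $n=KL$.

A visit to a pair $x=(s,a)$ returns a Gaussian reward with mean $\mu(x)$ and standard deviation $\sigma(x)$. It also returns a Gaussian constraint value with mean $\mu^c(x)$. These draws and the transitions are independent. All means and standard deviations lie in $[0,\eta]$ for a known $\eta$. MHN assume this for the means in their model and for the noise in their concentration lemmas.

Let $d^b(\cdot)$ be the probability that policy $b$ visits a given state or pair, and let $\ell(x)$ be the level of $x$. For the target policy $\pi$ put $w(x)=\gamma^{\ell(x)-1}d^\pi(x)$. The target value and the constraint value of $b$ are
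$$V^\pi=\sum_xw(x)\mu(x),\qquad V_c^b=\sum_x\gamma^{\ell(x)-1}d^b(x)\mu^c(x)\in[0,L\eta].$$
The baseline $\pi_0$ always takes action $0$, and $v_0=V_c^{\pi_0}>0$ is known. Given $\alpha\in(0,1]$, behavior policies $b^1,\dots,b^K$ are *safe* if
$$Z_k:=\sum_{j\le k}V_c^{b^j}-(1-\alpha)kv_0\ge0\quad\text{for all }k\le K.\tag{1}$$

Let $U(x)$ be the total number of visits to $x$. Let $\hat\mu(x)$ be the average reward observed there, or $0$ if $U(x)=0$. The certainty-equivalence estimate and its MSE are
$$Y_n=\sum_xw(x)\hat\mu(x),\qquad\mathcal L_n=\mathbb E[(Y_n-V^\pi)^2].$$

The oracle proportions used by MHN are defined from the leaves upward:
$$g(s,a)=\pi(a|s)\Big(\sigma^2(s,a)+\sum_{s'}P(s'|s,a)M^2(s')\Big)^{1/2},\quad M(s)=\sum_ag(s,a),\quad b_*(a|s)=\frac{g(s,a)}{M(s)}.\tag{2}$$
We assume $g>0$, without which the printed bound is not finite. Write $d_*=d^{b_*}$. Let $d_{\min}$, $b_{\min}$ and $M_{\min}$ be the smallest values of $d_*(x)$, $b_*(a|s)$ and $M(s)$. Finally, put $M_\Sigma=\sum_sM(s)$.

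## 3 Counterexample and Lower Bounds

In this section, we recall the published claim and then give an instance on which it fails.

### 3.1 The Published Algorithm and Bound

SaVeR keeps an estimated budget $\hat Z_k$. It is obtained from (1) by replacing each $V_c^{b^j}$ with its plug-in estimate after episode $j$, minus a nonnegative confidence width. Episode $k+1$ is one of three kinds.

- **Fallback.** If $\hat Z_k<0$, run $\pi_0$.
- **Exploration.** Otherwise, if $k+1\le\sqrt K$, run an exploration policy.
- **Tracking.** Otherwise, in each state $s$ take an action maximizing $\hat g_k(s,a)/T_k(s,a)$. A zero count gives the value $+\infty$.

Here $T_k$ counts visits in all of the first $k$ episodes. The function $\hat g_k$ is (2) with $\sigma$ replaced by $\bar\sigma=\hat\sigma+\beta(T_k)$, where $\hat\sigma$ is the empirical standard deviation and $\beta(t)=\Theta(\sqrt{\log(n)/t})$. Let $\mathcal C_n$ be the number of fallback episodes, which differs from MHN's count by at most one.

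With $\Delta(s,a)=\max_{a'}\mu^c(s,a')-\mu^c(s,a)$, MHN's hardness parameter $H_{*,(2)}$ is
$$H=\sum_s\frac1{\alpha\mu^c(s,0)}\sum_{a\ne0}\pi(a|s)\sigma(s,a)\,\big|\min\{\Delta(s,a),\,\Delta(s,0)-\Delta(s,a)\}\big|.$$

Their theorem has two hypotheses. Put $X=(1-\min_bV_c^b/v_0)/\alpha$ and $C_\sigma=\max_{s,a}b_*(a|s)/M(s)$. *Tractability* requires $C_\sigma<1$, $C_\sigma X>1$ and $\sqrt n\ge X/(C_\sigma X-1)$. The *budget condition* is
$$\frac n{\log(SAn(n+1)/\delta)}\ge32(LSA^2)^2+\frac{SA}{\Delta_{\min}^2}+\frac1{4H^2}.$$
We read $\Delta_{\min}$ as the smallest nonzero gap, since otherwise the condition never holds. Their proof takes $\delta=n^{-2}$. The conclusions, claimed with probability $1-\delta$, are
$$\mathcal L_n\le\frac{M^2(s_1)}n\Big(1+\frac{8A}n+\frac{16A^2}{n^2}+(32M_\Sigma LSA+H)^2\Big)+\frac{4\eta+8\eta^2}n+O\Big(\frac\Gamma{n^{3/2}}\Big),\tag{3}$$
$$\mathcal C_n\le\frac{Hn}{2M_{\min}}+16LSA^2+O\Big(\frac\Gamma{n^{1/2}}\Big),\tag{4}$$
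where $\Gamma=(2\eta+4\eta^2)(LSA^2HM_\Sigma)^2\,b_{\min}^{-3/2}\sqrt{\log(SAn(n+1)/\delta)}$.

### 3.2 A Hard Tree MDP

**Definition 3.1 (The tree $\mathcal T_\alpha$).** Let $\alpha\le1/20$, $\gamma>0$ and $\eta=2$. There are two levels and two actions. At the root $s_1$, action $0$ leads to $s_2$ and action $1$ leads to $s_3$. The target policy is uniform. All reward means and all constraint variances equal $1$. In each of the three states,
$$\mu^c(s,0)=1,\quad\sigma(s,0)=2,\qquad\mu^c(s,1)=0,\quad\sigma(s,1)=\alpha/3.$$

Direct computation gives $v_0=1+\gamma$, $H=1/2$, $\Delta_{\min}=1$ and $b_{\min}=\alpha/(6+\alpha)$. Also $M(s_2)=M(s_3)=1+\alpha/6$ and $1<M(s_1)<2$. Since $X=1/\alpha$ and $C_\sigma=(1+\alpha/6)^{-2}$, the tree is tractable for every $n\ge2$. With $\delta=n^{-2}$, the budget condition holds once $n$ exceeds an absolute constant. So (3) and (4) assert, with absolute constants,
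$$\mathcal L_n=O\Big(\frac1n+\frac{\sqrt{\log n}}{(\alpha n)^{3/2}}\Big),\qquad\mathcal C_n\le\frac K2+O\Big(1+\frac{\sqrt{\log n}}{\alpha^{3/2}\sqrt n}\Big).\tag{5}$$

**Proposition 1.** *Fix $\mathcal T_\alpha$ and run SaVeR with any exploration policy and any tie-breaking rule. As $K\to\infty$, we have $\mathcal L_n=\Omega(1/\sqrt{n\log n})$. With probability tending to one, $\mathcal C_n\ge0.9K-o(K)$. Hence (3) and (4) are both false.*

**Proof (Overview).** Fallback episodes inflate the count of $(s_1,0)$, so tracking stops choosing this action. The pair $(s_2,1)$ lies below it and is never taken by the baseline. It therefore receives only $O(\sqrt{K\log K})$ samples. See Appendix B.

The next result shows that changing the algorithm is not enough.

**Proposition 2.** *Let $K\ge1/\alpha$. Obtain $\mathcal T'_\alpha$ from $\mathcal T_\alpha$ by raising $\mu(s_3,0)$ by $(\alpha K)^{-1/2}$. Suppose an algorithm satisfies (1) on $\mathcal T_\alpha$ with probability at least $1-\alpha$. Then every estimator based on its data has MSE at least $\gamma^2/(256\,\alpha K)$ on one of the two trees.*

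**Discussion:** Reward means do not enter (5), so (5) is claimed for both trees. At $\alpha=n^{-1/3}$ it promises MSE $\widetilde O(n^{-1})$, whereas Proposition 2 forces $\Omega(n^{-2/3})$. The cause is that $H$ weights an unsafe action by its own reward noise and ignores the noise in the subtree behind it. The proof is in Appendix B.

## 4 Paused Algorithm for Safe Policy Evaluation

In this section, we repair the algorithm and the parameter. Call an episode *active* if it is an exploration or tracking episode. The essential change is that **the statistics used for decisions are updated only in active episodes**. The final estimate $Y_n$ still uses all the data.

From now on, except in Appendix B, $T_k$ counts visits in the active episodes among the first $k$. From these visits we compute the constraint averages $\hat\mu^c_k$ and the reward standard deviations $\hat\sigma_k$, with divisor $T_k$. Both are projected onto $[0,\eta]$ and set to $0$ at unvisited pairs. For $\delta\in(0,1)$ define
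$$\iota=\log\frac{10SAK}\delta,\qquad\beta(t)=\eta\min\{1,3\sqrt{\iota/t}\},\quad\beta(0)=\eta,\qquad\epsilon_k=\max_x\beta(T_k(x)).$$
As before, $\hat g_k$ is (2) evaluated at $\hat\sigma_k+\beta(T_k)$. Let $\hat V_{c,k}^b$ be $V_c^b$ evaluated at $\hat\mu_k^c$.

Besides rescaling and capping the width, we make three smaller choices. MHN do not say which pair's width enters the budget, and we use the largest. We credit a fallback episode with its known value $v_0$. We also allow a reserve $z\in[0,(1-\alpha)v_0]$, because MHN's choice $z=0$ can violate (1) in the first episode.

> **Algorithm 1 (Paused SaVeR).** Set $\hat Z_0=0$. For $k=1,\dots,K$:
>
> 1. If $\hat Z_{k-1}<z$, run $b^k=\pi_0$ and set $\hat Z_k=\hat Z_{k-1}+\alpha v_0$.
> 2. Otherwise, let $b^k$ be any exploration policy if $k\le\sqrt K$, and the policy $s\mapsto\arg\max_a\hat g_{k-1}(s,a)/T_{k-1}(s,a)$ if $k>\sqrt K$. Run $b^k$, update the statistics, and set
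> $$\hat Z_k=\hat Z_{k-1}+\hat V_{c,k}^{b^k}-L\epsilon_k-(1-\alpha)v_0.$$

The *paused oracle* is Algorithm 1 with $g$ in place of $\hat g$. We denote its MSE by $\mathcal L_n^*$.

The corrected complexity parameters are
$$h=\frac{v_0-V_c^{b_*}}{\alpha v_0},\qquad\rho=\max\{1,h\},\qquad q=\frac{d_*}\rho+\Big(1-\frac1\rho\Big)d^{\pi_0},\qquad\Lambda=\sum_x\frac{w^2(x)\sigma^2(x)}{q(x)}.$$
Thus $1/\rho$ is the largest safe share of $b_*$ in a mixture with $\pi_0$, and $q$ gives the visit probabilities of that mixture. For the remainder terms, put
$$\lambda=1+\frac{2L\eta}{M_{\min}},\qquad p=\frac{d_{\min}}{\lambda^L},\qquad c=\frac{38SAL^2\lambda}p\Big(2+\frac{3\eta}{\alpha v_0}\Big).$$

**Theorem 1.** *Suppose $\xi:=(\rho c/d_{\min})\sqrt{\iota/K}\le1/2$. Then Paused SaVeR and the paused oracle each satisfy*
$$\Big|\mathcal L_n-\frac\Lambda K\Big|\le2\xi\,\frac\Lambda K+L^2\eta^2\delta,\qquad\text{where }\Lambda\le\rho M^2(s_1).$$
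*For each of them, with probability at least $1-\delta$,*
$$\Big|\mathcal C_n-\Big(1-\frac1\rho\Big)K\Big|\le c\sqrt{K\iota}\qquad\text{and}\qquad Z_k\ge z-(1-\alpha)v_0\ \text{ for all }k\le K.$$
*In particular, the reserve $z=(1-\alpha)v_0$ ensures (1) with this probability.*

**Discussion:** To leading order, safety multiplies the unconstrained bound $M^2(s_1)/K$ by at most $\rho\le1/\alpha$. By Proposition 2, a factor of order $1/\alpha$ is unavoidable in general. If $b_*$ is itself safe, then $\rho=1$. We have not optimized $c$, which is exponential in the depth.

**Proof (Overview).** Looking at the last time each action was chosen gives one inequality between the counts at a state. With the trivial bound $\epsilon_k\le\eta$, it shows that all counts grow linearly, so the widths sum to $O(\sqrt{K\iota})$. With this sum, the same inequality shows that the active episodes follow $d_*$ up to $O(\sqrt{K\iota})$. The budget is then nearly linear in the number of active episodes, which determines that number. Finally, Gaussian averages are independent of the differences that drive the algorithm, so the counts determine the MSE. See Appendix C.

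**Corollary 1 (Regret).** *Fix an instance and take $\delta=n^{-2}$. Paused SaVeR satisfies $|\mathcal L_n-\mathcal L_n^*|=O(\sqrt{\log n}/n^{3/2})$.*

MHN's Corollary 1 compares with an upper bound on the oracle's MSE. Here the comparison is with that MSE itself.

**Corollary 2 (Printed form).** *Fix an instance, choose the bound $\eta\ge1/16$, and take $\delta=n^{-2}$. Let $H'>0$ satisfy $H'\ge hLM(s_1)$. For all sufficiently large $n$, Paused SaVeR satisfies (3), and satisfies (4) with probability at least $1-\delta$, with $H'$ in place of $H$ and without the $O(\cdot)$ terms. For bandits ($L=1$) with $H>0$, one may take $H'=H$.*

Both corollaries are proved in Appendix C.1.

## 5 Conclusions

We showed that the published guarantee for SaVeR fails for two separate reasons. Fallback episodes can starve a subtree, and the hardness parameter overlooks noise behind unsafe actions. Pausing the statistics removes the first problem, and the parameter $\rho$ removes the second. One tracking inequality then gives the intended regret rate. Two questions remain: the best remainder constant, and how to compete with the best safe design rather than with a mixture of $b_*$ and $\pi_0$.

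## References

- A. Antos, V. Grover and C. Szepesvári. Active learning in multi-armed bandits. *ALT*, 2008.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, P. Auer and A. Antos. Upper-confidence-bound algorithms for active learning in multi-armed bandits. arXiv:1507.04523, 2015a.
- A. Carpentier and R. Munos. Finite-time analysis of stratified sampling for Monte Carlo. *NeurIPS*, 2011.
- A. Carpentier, R. Munos and A. Antos. Adaptive strategy for stratified Monte Carlo sampling. *JMLR*, 16:2231–2271, 2015b.
- C. Chen, S. Liu and S. Zhang. Efficient policy evaluation with safety constraint for reinforcement learning. *ICLR*, 2025.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- S. Mukherjee, J. P. Hanna and R. Nowak. ReVar: Strengthening policy evaluation via reduced variance sampling. *UAI*, 2022.
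- S. Mukherjee, J. P. Hanna and R. Nowak. SaVeR: Optimal data collection strategy for safe policy evaluation in tabular MDP. *ICML*, 2024. arXiv:2406.02165.
- X. Qiao, Y. Lin, X. Wang and T. Yao. Safe policy selection: When to stop and what it costs. arXiv:2612.32073, 2026.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.
- Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang and S. S. Du. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*, 2022.

## A Appendix

### A.1 Related Works

Our argument draws on adaptive allocation and on conservative exploration. In adaptive allocation, comparing counts at the last pull of an arm and then refining a crude bound are established techniques (Antos et al., 2008; Carpentier and Munos, 2011). Carpentier et al. (2015a,b) use the independence of Gaussian sample means and variances, and Lemma D.2 is a version of their idea. The proportions (2) and the tracking rule on trees are due to Mukherjee et al. (2022).

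In conservative exploration, Wu et al. (2016) introduce the budget and analyze the last round in which the baseline is played. Yang et al. (2022) treat the non-baseline episodes as a run of a separate algorithm, which is the idea behind pausing. The problem and the three-way sampling rule are MHN's. Chen et al. (2025) design safe low-variance behavior policies, and Qiao et al. (2026) study safe policy selection. We know of no earlier correction or alternative proof of MHN's Theorem 2.

### A.2 Probability Tools

We use the following standard facts and no lemma of MHN.

**(T1) Gaussian concentration.** If $G$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $\operatorname{Var}f(G)\le1$ and $\mathbb P(|f(G)-\mathbb Ef(G)|>r)\le2e^{-r^2/2}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6).

**(T2) Azuma–Hoeffding.** For adapted indicators $I_1,\dots,I_k$, we have $\mathbb P\big(|\sum_j(I_j-\mathbb E[I_j\mid\mathcal F_{j-1}])|>r\big)\le2e^{-2r^2/k}$.

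**(T3) Law of the iterated logarithm.** The average of $t$ i.i.d. variables with finite variance is almost surely within $O(\sqrt{\log\log t/t})$ of its mean as $t\to\infty$.

**(T4) Change of measure.** Suppose two instances differ only by a shift $\zeta$ in $\mu(x)$. The divergence between the laws of the data is $\mathrm{KL}=\mathbb E[U(x)]\,\zeta^2/(2\sigma^2(x))$, with the expectation under the first instance. This is the chain rule, as in Lattimore and Szepesvári (2020, Lemma 15.1). By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

## B Proofs for the Hard Tree MDP

**Proof of Proposition 1.** We use the notation of Section 3.1 and put $\omega=\sqrt{K\log K}$. Apply (T3) to the constraint values, rewards and squared rewards at each pair. With probability tending to one, the constraint average and $\hat\sigma$ computed from $t$ samples are within $\beta(t)$ of their true values, for all pairs and all $1\le t\le K$. We work on this event. At an unvisited pair, the constraint estimate may be any number in $[0,\eta]$.

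**Step 1 (The unsafe root action is rare):** Each of the first $\sqrt K$ episodes has its constraint value estimated within $O(\sqrt{\log K})$. Each later episode follows a deterministic path, and the $t$-th visit to a pair contributes error at most $\beta(t)$. Summing gives $\hat Z_k\le Z_k+O(\omega)$.

Every episode adds at most $\alpha v_0\le1/10$ to $Z$. A tracking episode that starts with action $1$ adds at most $1/10-1$. Hence $Z_k\le k/10-T_k(s_1,1)+\sqrt K$. The count of $(s_1,1)$ can grow in episode $k+1$ only if $\hat Z_k\ge0$, so
$$T_k(s_1,1)\le k/10+O(\omega)\quad\text{for all }k\le K.\tag{6}$$

**Step 2 (Tracking abandons the safe root action):** Suppose tracking episode $k+1$ visits $(s_1,0)$ and then a pair $(s_2,a)$ with $T_k(s_2,a)\ge\sqrt K$. For large $K$, we have $\bar\sigma(s_2,a)\le3$. The other action at $s_2$ has $\bar\sigma\ge\alpha/3$ and was not chosen, so its count is at least $\alpha\sqrt K/9$. Also $T_k(s_1,0)\ge\sqrt K$. For large $K$, all three pairs therefore have $\bar\sigma\le3$, which gives
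$$\hat g_k(s_1,0)\le\tfrac12\sqrt{9+9}<\tfrac52,\qquad\hat g_k(s_1,1)\ge g(s_1,1)\ge\tfrac12.$$
Since action $0$ was chosen at the root, $T_k(s_1,0)\le5T_k(s_1,1)$. These two counts sum to $k$, so $T_k(s_1,1)\ge k/6$. By (6), $k=O(\omega)$.

At most $2(\sqrt K+1)$ episodes visit a pair at $s_2$ whose count is below $\sqrt K$. Thus only $O(\omega)$ tracking episodes start with action $0$.

**Step 3 (Conclusion):** Step 2 and (6) show that there are at most $K/10+O(\omega)$ non-fallback episodes. This proves the claim about $\mathcal C_n$. Fallback episodes never visit $(s_2,1)$, so $U(s_2,1)=O(\omega)$. Since $w(s_2,1)=\gamma/4$ and all reward means are $1$, Lemma D.2 gives
$$\mathcal L_n\ge\mathbb E\left[\frac{(\gamma/4)^2(\alpha/3)^2}{\max\{U(s_2,1),1\}}\right]=\Omega(1/\omega).\qquad\blacksquare$$

Given the counts, the error is Gaussian, so this lower bound persists after discarding any event of probability $o(1)$.

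**Proof of Proposition 2.** Put $\zeta=(\alpha K)^{-1/2}\le1$. Every policy satisfies $V_c^b\le v_0-b(1|s_1)$. Hence (1) implies $\sum_kb^k(1|s_1)\le\alpha v_0K\le2\alpha K$. Allowing for the failure probability, $\mathbb E[U(s_3,0)]\le3\alpha K$ on $\mathcal T_\alpha$.

By (T4), $\mathrm{KL}\le3/8$, so the total variation distance is below $1/2$. The two target values differ by $\gamma\zeta/4$. The test that picks the value nearer to the estimate errs with probability at least $1/4$ on one of the trees. On that tree the MSE is at least $\frac14(\gamma\zeta/8)^2=\gamma^2/(256\,\alpha K)$. $\blacksquare$

## C Proof of the Paused Tree MSE

**Proof of Theorem 1.** Put $u=\sqrt{K\iota}$. The hypothesis $\xi\le1/2$ implies $K\ge A^2$, so $A+\sqrt K\le2u$. Let $m_k$ be the number of active episodes among the first $k$. For a state or pair $y$, define
$$N_k(y)=\sum_{j\le k,\ j\text{ active}}d^{b^j}(y).$$
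By Lemma D.1, with probability at least $1-\delta$ the following hold for all $k\le K$, all pairs $x$ and all $y$:
$$|\hat\sigma_k(x)-\sigma(x)|\le\beta(T_k(x)),\qquad|\hat\mu_k^c(x)-\mu^c(x)|\le\beta(T_k(x)),\tag{7}$$
$$|T_k(y)-N_k(y)|\le u,\qquad\Big|U(x)-\sum_{j\le K}d^{b^j}(x)\Big|\le u.\tag{8}$$
Until we take expectations in Step 5, the argument is deterministic on this event.

**Step 1 (Tracking inequality):** By (7), the optimistic standard deviations lie in $[\sigma,\sigma+2\epsilon_k]$. Let $\hat M_k(s)=\sum_a\hat g_k(s,a)$, and suppose $0\le\hat M_k-M\le2i\epsilon_k$ on some level. The triangle inequality for the Euclidean norm in (2) gives $0\le\hat g_k-g\le2(i+1)\epsilon_k\pi(a|s)$ on the level above. Summing over $a$ continues the induction, which starts with $i=0$ below the leaves. Hence
$$g(s,a)\le\hat g_k(s,a)\le g(s,a)+2L\epsilon_k\pi(a|s).\tag{9}$$
The oracle satisfies (9) trivially, so everything below applies to it too.

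Fix $k$ and $(s,a)$. Consider an action $a'$ taken at $s$ in some tracking episode up to $k$, and let $j+1$ be the last such episode. Then $T_j(s,a')=T_k(s,a')-1$, and the tracking rule gives $\hat g_j(s,a)T_j(s,a')\le\hat g_j(s,a')T_j(s,a)$. By (9),
$$g(s,a)\big(T_k(s,a')-1\big)\le g(s,a')T_k(s,a)+2L\pi(a'|s)\,\epsilon_jT_j(s,a).$$
The remaining actions at $s$ were counted only during exploration, so their counts total at most $\sqrt K$. Summing over $a'$ and dividing by $M(s)$ gives
$$b_*(a|s)T_k(s)\le T_k(s,a)+\frac{2L}{M_{\min}}\max_{j\le k}\epsilon_jT_j(s,a)+2u.\tag{10}$$

Such a bound propagates down the tree. Suppose all pairs satisfy $T_k(s,a)\ge\theta b_*(a|s)T_k(s)-e$, where $0<\theta\le1$ and $e\ge0$. By (8), $N_k$ satisfies the same bound with $e+2u$ in place of $e$. Moreover, $N_k(s_1)=m_k$, and $N_k(s')=P(s'|s,a)N_k(s,a)$ when $(s,a)$ is the parent of $s'$. Induction on the level gives
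$$N_k(x)\ge\theta^Ld_*(x)m_k-L(e+2u).\tag{11}$$

**Step 2 (First use: the widths have a small sum):** Since $\epsilon_jT_j(s,a)\le\eta T_k(s,a)$, inequality (10) allows $\theta=1/\lambda$ and $e=2u$. Then (11) and (8) give $T_k(x)\ge pm_k-5Lu$. So every count is at least $pm_k/2$ once $m_k\ge10Lu/p$, and
$$W:=\sum_{k\text{ active}}\epsilon_k\le\frac{10Lu}p\,\eta+\sum_{m=1}^K3\eta\sqrt{\frac{2\iota}{pm}}\le\frac{19L\eta u}p.\tag{12}$$

**Step 3 (Second use: active episodes follow $d_*$):** The widths $\epsilon_j$ are nonincreasing, so $\epsilon_jT_j(s,a)\le\epsilon_jm_j\le W$. Now (10) allows $\theta=1$ and $e=2u+2LW/M_{\min}$. By (12), $e+2u\le19L\lambda u/p$. Thus (11) gives
$$N_k(x)-d_*(x)m_k\ge-19L^2\lambda u/p.$$
These differences sum to zero over pairs, because every episode visits $L$ pairs. Therefore
$$\sum_x|N_k(x)-d_*(x)m_k|\le D:=\frac{38SAL^2\lambda u}p\quad\text{for all }k\le K.\tag{13}$$

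**Step 4 (Safety and the number of active episodes):** By (7), $|\hat V_{c,k}^{b^k}-V_c^{b^k}|\le L\epsilon_k$. By (12), $2LW\le\eta D$. These give the first bound below, and (13) with the definition of $h$ gives the second:
$$Z_k-\eta D\le\hat Z_k\le Z_k,\qquad|Z_k-\alpha v_0(k-hm_k)|\le\eta D.\tag{14}$$

A fallback episode increases $Z$. An active episode starts with $Z\ge\hat Z\ge z$ and lowers $Z$ by at most $(1-\alpha)v_0$. Since $Z_0=0$, we get $Z_k\ge z-(1-\alpha)v_0$ for all $k$, which is the safety claim.

Put $F=3\eta D/(\alpha v_0)$, and note that $v_0\le L\eta\le\eta D$. From $Z_K\ge-v_0$ and (14) we get $hm_K\le K+F$. Since also $m_K\le K$, it follows that $\rho m_K\le K+F$.

Conversely, let $k+1$ be the last fallback episode. Then $\hat Z_k<(1-\alpha)v_0$, so (14) gives
$$\alpha v_0(k+1-hm_k)<v_0+2\eta D\le3\eta D.$$
Hence $k+1\le\rho m_k+F$. All later episodes are active, so $K=k+1+(m_K-m_k)\le\rho m_K+F$. This last bound is trivial if there is no fallback episode. We conclude that
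$$|m_K-K/\rho|\le F.\tag{15}$$
Since $\mathcal C_n=K-m_K$ and $2D+F=cu$, this proves the claim about $\mathcal C_n$.

**Step 5 (From counts to MSE):** We have
$$\sum_{j\le K}d^{b^j}-Kq=(N_K-m_Kd_*)+(m_K-K/\rho)(d_*-d^{\pi_0}).$$
Use (8), (13), (15) and $q\ge d_{\min}/\rho$ to get
$$|U(x)-Kq(x)|\le u+D+F\le cu\le\xi Kq(x).$$
As $\xi\le1/2$, the function $\Phi$ of Lemma D.2 satisfies $|\Phi(U)-\Lambda/K|\le2\xi\Lambda/K$ on our event.

Off the event, both $\Phi(U)$ and $\Lambda/K$ lie in $[0,L^2\eta^2]$. For the latter, note that $Kq(x)\ge cu\ge1$ and $\sum_xw(x)\le L$. Since $\mathcal L_n=\mathbb E\Phi(U)$, the MSE bound follows.

It remains to bound $\Lambda$. Let $Q(s)$ be the sum $\sum_xd^\pi(x)^2\sigma^2(x)/d_*(x)$ for the subtree started at $s$. If $Q=M^2$ on the next level, then
$$Q(s)=\sum_a\frac{\pi^2(a|s)}{b_*(a|s)}\Big(\sigma^2(s,a)+\sum_{s'}P(s'|s,a)Q(s')\Big)=\sum_a\frac{g^2(s,a)}{b_*(a|s)}=M^2(s).$$
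So $Q(s_1)=M^2(s_1)$ by induction from the leaves. Since $w\le d^\pi$ and $q\ge d_*/\rho$, we obtain $\Lambda\le\rho M^2(s_1)$. $\blacksquare$

### C.1 Proofs of the Corollaries

**Proof of Corollary 1.** On a fixed instance, $\xi=O(\sqrt{\log n/n})$. By Theorem 1, both MSEs are within $O(\sqrt{\log n}/n^{3/2})$ of the same number $\Lambda/K$. $\blacksquare$

**Proof of Corollary 2.** Put $h_+=\max\{h,0\}$ and $r=M(s_1)(32M_\Sigma LSA+H')$. By Theorem 1,
$$\lim_{n\to\infty}n\mathcal L_n=L\Lambda\le(1+h_+)LM^2(s_1)\le r\le r^2+\tfrac14<r^2+4\eta+8\eta^2.$$
This gives (3) for large $n$.

Next, $(h-2)^2\ge0$ implies $1-1/\rho\le h_+/4$. Hence $(1-1/\rho)K\le H'n/(4M_{\min})$. The remainder $c\sqrt{K\iota}$ is $o(n)$, so (4) follows for large $n$.

Finally, let $L=1$. We have $|\min\{\Delta(s_1,a),\Delta(s_1,0)-\Delta(s_1,a)\}|\ge\mu^c(s_1,0)-\mu^c(s_1,a)$ and $\pi(a|s_1)\sigma(s_1,a)=M(s_1)b_*(a|s_1)$. Summing over $a$ gives $H\ge hM(s_1)$. $\blacksquare$

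## D Support Lemmas

**Lemma D.1 (Concentration).** *Inequalities (7) and (8) hold simultaneously with probability at least $1-\delta$.*

*Proof.* Whether an episode is active is decided before it starts. We may therefore draw in advance an i.i.d. list of observations for the active visits to each pair. Fix a pair and a sample size $t\le K$.

Projection never increases an error and keeps it at most $\eta$. This settles $t\le1$ and accounts for the cap in $\beta$. Let $t\ge2$. By (T1), the constraint average errs by more than $\eta\sqrt{2\iota/t}$ with probability at most $2e^{-\iota}$.

Before projection, $\hat\sigma$ has the law of $\sigma\|G\|/\sqrt t$, where $G$ is standard Gaussian in $\mathbb R^{t-1}$. The variance bound in (T1) gives $\sqrt{t-2}\le\mathbb E\|G\|\le\sqrt t$. So, except with probability $2e^{-\iota}$,
$$\big|\|G\|-\sqrt t\big|\le\sqrt{2\iota}+\sqrt2\le3\sqrt\iota.$$
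Thus (7) fails with probability at most $4SAKe^{-\iota}$.

There are at most $3SAK$ inequalities in (8), and by (T2) each fails with probability at most $2e^{-2\iota}$. The total is at most $10SAKe^{-\iota}=\delta$. $\blacksquare$

**Lemma D.2 (Counts determine the MSE).** *Suppose an algorithm uses rewards only through differences between rewards observed at the same pair. Then, given $U$, the error $Y_n-V^\pi$ is Gaussian, and $\mathcal L_n=\mathbb E\Phi(U)$, where*
$$\Phi(t)=\sum_{x:\,t(x)>0}\frac{w^2(x)\sigma^2(x)}{t(x)}+\Big(\sum_{x:\,t(x)=0}w(x)\mu(x)\Big)^2\le L^2\eta^2.$$

Empirical standard deviations are functions of such differences. So the lemma applies to SaVeR, Paused SaVeR and the paused oracle.

*Proof.* Draw in advance the rewards $R_1(x),R_2(x),\dots$ for the successive visits to each pair. Fix a count vector $t$. To decide whether $U=t$, simulate the algorithm and stop if some count is about to exceed $t(x)$. This simulation needs only the non-reward randomness and the differences $R_i(x)-R_j(x)$ with $i,j\le t(x)$.

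The averages of the first $t(x)$ rewards are jointly Gaussian with these differences and uncorrelated with them. They are therefore independent of the event $\{U=t\}$. Given this event, the estimates $\hat\mu(x)$ with $t(x)>0$ are independent with laws $\mathcal N(\mu(x),\sigma^2(x)/t(x))$, and the others are zero. Hence the conditional MSE is $\Phi(t)$. Finally, $\Phi(t)\le\eta^2(\sum_xw(x))^2\le L^2\eta^2$. $\blacksquare$

## E Table of Notations

| Notation | Meaning |
|---|---|
| $U(x)$ | Visits to $x$ in all $K$ episodes |
| $T_k(x)$ | Visits in active episodes up to $k$ (all episodes in Section 3 and Appendix B) |
| $N_k(x)$ | Sum of the probabilities of visiting $x$ over active episodes up to $k$ |
| $m_k$, $\mathcal C_n$ | Number of active episodes up to $k$, and total number of fallback episodes |
| $Z_k$, $\hat Z_k$, $z$ | True budget, estimated budget and reserve |
| $\epsilon_k$, $W$ | Largest confidence width, and its sum over active episodes |
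| $1/\rho$, $q$ | Safe share of $b_*$, and the visit probabilities of the resulting mixture |
| $\Lambda/K$ | Leading term of the MSE |
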